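# A Short Proof of the Large-Sample Theory of the WELM Specification Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Cho and White's Wald extreme learning machine (WELM) test checks a model of the conditional mean against an average of random hidden units. Their proof of its limit theory uses uniform laws of large numbers, a functional central limit theorem, and covariance estimation theory for near epoch dependent processes. We give a proof in two short lemmas, using only the ergodic theorem, a covariance inequality, and a scalar central limit theorem. The proof also shows that the original theorem needs three corrections, and we give a counterexample for each. For models with an intercept and a suitably dominated score, the original null limits hold, and every original conclusion holds once the variance estimator is centered.

**Key Words** Conditional moment tests; Extreme learning machines; Long-run variance; Strong mixing.

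# 1 Introduction

A regression model can be checked by asking whether its residuals are correlated with an additional hidden unit $\Psi(X_t'\delta)$. The weight $\delta$ is not identified when the model is correct. Tests that search over $\delta$ therefore have nonstandard null distributions (Bierens [1], Hansen [8]). Lee, White, and Granger [12] avoid this by drawing a few weights at random.

Cho and White [2], henceforth CW, average over $m$ random weights, in the manner of the extreme learning machines of Huang, Zhu, and Siew [9]. Their main result, Theorem 3, makes three claims about the resulting WELM statistics, as first $m$ and then the sample size $n$ tend to infinity:

- the variance estimator converges to a constant $Q_*$;
- the null limit is $\chi_1^2$;
- under the alternative, the statistic exceeds any sequence $c_n=o(n)$ with probability tending to one.

Huo and Cho [10] use the test to choose among polynomial models. We know of no earlier simplification of CW's proof. That proof passes through seven intermediate results. It imports the uniform law of Ranga Rao [15], the functional central limit theorem (CLT) of Doukhan, Massart, and Rio [4], and theorem 6.8 of Gallant and White [5].

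Our goal is a proof that needs none of these. We average over $\delta$ before taking any limit in $n$, and we write each variance estimator as a quadratic form in one finite-dimensional matrix.

CW's theorem cannot be proved word for word, because it is false as printed. Our statement departs from it in three ways.

1. Their serial-correlation-robust statistic typically grows like $n/k_n$ under the alternative, where $k_n$ is the truncation lag. We prove the exact rate, and we show that centering restores the rate $n$.
2. If the model has no intercept, the null limit is a multiple of $\chi^2_1$, and the multiple need not be one. We identify it, and centering removes it.
3. Their conditions do not control the error from estimating the coefficient on the score. We add a bound on the score. For models with an intercept, we also identify the exact condition needed.

The ingredients of our proof are classical. The expansion in Lemma A2 is the usual one for the conditional moment tests of Newey [13] and Tauchen [16]. The lag-by-lag argument in Lemma A1 follows Newey and West [14]. The effect of a nonzero mean on such variance estimators is known from Gallant and White [5, ch. 6]. Hall [6] found the rate $n/k_n$, and the remedy of centering, for the overidentifying restrictions test. Our contribution is the reduction of the WELM theorem to these ingredients, together with its corrected statement.

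Section 2 describes the setting, and Section 3 introduces the statistics and the idea of the proof. Section 4 states the results. Section 5 gives the counterexamples, and Section 6 concludes. Proofs are in the Appendix.

# 2 The Data Generating Process (DGP) and the Model

Labels A1–A13 refer to the assumptions in the September 2010 version of CW. We label ours B1–B6. For an array $x=(x_1,\dots,x_n)$ of vectors, write
$$E_n[x]:=n^{-1}\sum_{t=1}^n x_t,\qquad |x|_n:=(E_n\|x\|^2)^{1/2},\qquad x_t^\circ:=x_t-E_n[x].$$

**Assumption B1 (DGP):** *$Z_t:=(Y_t,X_t')'\in\mathbb R^{1+k}$ is strictly stationary, and its strong mixing coefficients satisfy $\sum_{\tau\ge1}\alpha_\tau^{1-1/\rho}<\infty$ for some $\rho>1$.*

The model for $E[Y_t|X_t]$ is $\Phi(X_t,\theta)$, $\theta\in\Theta$. Its residual, gradient, and score are
$$U_t(\theta):=Y_t-\Phi(X_t,\theta),\qquad g_t(\theta):=\nabla_\theta\Phi(X_t,\theta),\qquad s_t(\theta):=U_t(\theta)g_t(\theta).$$
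We say that $\Phi$ *has an intercept* if the first element of $g_t(\theta)$ is identically one.

**Assumption B2 (Model and Estimator):** *(i) $\Theta\subset\mathbb R^d$ is compact and convex, $\Phi(\cdot,\theta)$ is measurable, and $\Phi(X_t,\cdot)$ is a.s. twice continuously differentiable. The function $E[U_t(\cdot)^2]$ has a unique minimizer $\theta_*$.*

*(ii) The Hessian of $\frac12E_n[U(\cdot)^2]$ at $\theta_*$ has a nonsingular, nonstochastic probability limit $D_*$, and $\widehat D_n=D_*+o_P(1)$.*

*(iii) The estimator $\widehat\theta_n\in\Theta$ satisfies $\sqrt n(\widehat\theta_n-\theta_*)=D_*^{-1}\sqrt nE_n[s(\theta_*)]+o_P(1)=O_P(1)$.*

We omit the argument $\theta_*$ and use a hat for evaluation at $\widehat\theta_n$. Thus $U_t=U_t(\theta_*)$ and $\widehat U_t=U_t(\widehat\theta_n)$.

**Assumption B3 (Hidden Units):** *$\delta_1,\delta_2,\dots$ are IID with law $\mathbb Q$ on $\Delta\subset\mathbb R^k$ and are independent of the data. $\Psi$ is continuous, and $E\sup_{\delta\in\Delta}\Psi(X_t'\delta)^2<\infty$.*

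Let
$$\psi_{m,t}:=m^{-1}\sum_{j=1}^m\Psi(X_t'\delta_j),\qquad \psi_t:=\int_\Delta\Psi(X_t'\delta)\,d\mathbb Q(\delta).$$
CW's hypotheses are
$$\mathcal H_0:\ E[U_t|X_t]=0\ \text{a.s.}\qquad\text{versus}\qquad\mathcal H_1':\ b_*:=\frac{\operatorname{cov}(U_t,\psi_t)}{\operatorname{var}(U_t)}\ne0.$$
Here $\mathcal H_0$ is equivalent to correct specification, because $\theta_*$ is unique. By Fubini's theorem, $b_*$ is their $\int\beta_*(\delta)\,d\mathbb Q(\delta)$.

# 3 An Informal Introduction to the Proof

Let $\widehat\sigma_n^2:=E_n[\widehat U^2]$. The test is based on the slope from regressing $\psi_{m,t}$ on $(1,\widehat U_t)$:
$$\widehat\beta_{n,m}:=\frac{E_n[\widehat U\psi_m^\circ]}{\widehat\sigma_n^2-(E_n[\widehat U])^2}.$$
To estimate its variance, take a truncation lag $k_n$ and weights $\omega_{n\ell}$. For a scalar array $f$ and vector arrays $x,y$, define
$$\widehat\Gamma_t(f):=\widehat U_tf_t-\widehat s_t'\widehat D_n^{-1}E_n[f\widehat g],\qquad \Sigma_n(x,y):=\frac1n\sum_{\substack{1\le t,u\le n\\|t-u|\le k_n}}\omega_{n,|t-u|}\,x_ty_u',$$
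and let $\Sigma_n(x):=\Sigma_n(x,x)$. We consider three estimators:
$$\widehat H_{n,m}:=\Sigma_n\big(\widehat\Gamma(\psi_m)\big),\qquad \widetilde H_{n,m}:=E_n\big[\widehat\Gamma(\psi_m)^2\big],\qquad \check H_{n,m}:=\Sigma_n\big(\widehat\Gamma(\psi_m^\circ)^\circ\big).$$
The first two are CW's, and the third is the centered version of the first. Put
$$\widehat Q_{n,m}:=\widehat H_{n,m}/\widehat\sigma_n^4,\qquad \widehat{\mathcal W}_{n,m}:=n\widehat\beta_{n,m}^2/\widehat Q_{n,m},$$
and define $\widetilde Q_{n,m}$, $\widetilde{\mathcal W}_{n,m}$, $\check Q_{n,m}$, and $\check{\mathcal W}_{n,m}$ likewise. An inverse that does not exist is set to zero. Dropping the subscript $m$ means that $\psi_t$ replaces $\psi_{m,t}$.

The proof rests on two observations. First, for fixed $n$, the slope and the three $H$'s are polynomials in the $n$ numbers $\psi_{m,1},\dots,\psi_{m,n}$. Letting $m\to\infty$ just replaces these by $\psi_1,\dots,\psi_n$. What remains is a test of one moment condition, and no process indexed by $\delta$ appears.

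Second, $\widehat\Gamma_t(\psi)$ and $\widehat\Gamma_t(\psi^\circ)$ are linear combinations of $(\widehat U_t\psi_t,\widehat U_t,\widehat s_t')$ whose coefficients do not depend on $t$. These coefficients factor out of $\Sigma_n$, so we need only their consistency.

# 4 Formal Asymptotics

Call $f_t(\theta)=f(Z_t,\theta)$ *regular* if
$$E\|f_t(\theta_*)\|^{4\rho}<\infty\qquad\text{and}\qquad E\sup_{\theta\in\Theta}\|\nabla_\theta f_t(\theta)\|^2<\infty.$$
Let $\Sigma(x):=\sum_{\ell\in\mathbb Z}\operatorname{cov}(x_t,x_{t-\ell})$ denote the long-run variance. With $J_*:=D_*^{-1}E[\psi_tg_t]$ and $\nu:=E[\psi_t]$, define
$$q_t(\theta):=U_t(\theta)\psi_t-s_t(\theta)'J_*,\qquad p_t:=U_t(\psi_t-\nu)-s_t'D_*^{-1}E[(\psi_t-\nu)g_t].$$
The limits involve the constants
$$H_*:=\Sigma(q),\qquad S_*:=\Sigma(p),\qquad C_*:=E[U_t^2],\qquad \mu_*:=E[U_t\psi_t],$$
and the total weight $\kappa_n:=\Sigma_n(1)=\sum_{|\ell|\le k_n}\omega_{n,|\ell|}(1-|\ell|/n)$.

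**Assumption B4 (Bounds):** *$U_t(\cdot)$ and $q_t(\cdot)$ are regular, $\operatorname{var}(U_t)>0$, and $H_*>0$.*

**Assumption B5 (Weights):** *$k_n\to\infty$, $k_n=o(n^{1/3})$, $\sup_{n,\ell}|\omega_{n\ell}|<\infty$, and $\omega_{n\ell}\to1$ for each $\ell$.*

**Remark:** B1–B5 all follow from the hypotheses of CW's Theorem 3.

- A1 gives $\alpha_\tau\le\beta_\tau=O(\tau^{-2\rho/(\rho-1)})$, and hence B1.
- A2, A3, and the conditions of their Lemma 3 give B2 and B5. They require $k_n=o(n^{1/4})$.
- A2, A5, and A13 give B3.
- A4, A5, and A10 give the regularity in B4, and A7 says that $\operatorname{var}(U_t)>0$.
- Integrating their covariance kernel over $\mathbb Q\times\mathbb Q$ shows that the matrix in A9 is $A_*^{-1}\Sigma((\psi,q)')A_*^{-1}$, where $A_*:=E[(1,U_t)'(1,U_t)]$. So A9 gives $H_*>0$.

CW's constant $Q_*$ is the lower right entry of this last matrix. Hence
$$Q_*=H_*/C_*^2\quad\text{whenever }E[U_t]=0.\tag{1}$$
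We have corrected two evident misprints. The sign in B2(iii) is the one for least squares. Also, $\widehat\Gamma_t$ contains $\widehat D_n^{-1}$, as in their Lemma 3, rather than $\widehat D_n$.

The next condition is not in CW. It asks of the score what B4 asks of $q_t(\cdot)$.

**Assumption B6 (Score):** *$s_t(\cdot)$ is regular.*

As in CW, $m,n\to\infty$ means that $m$ tends to infinity first. Precisely, a probability $\pi_{n,m}$ tends to $\pi$ if $\lim_n\limsup_m|\pi_{n,m}-\pi|=0$. Probabilities refer to the joint law of the data and $\{\delta_j\}$.

**Theorem 1.** *Given B1–B6, the following hold as $m,n\to\infty$.*

*(a) $\widehat H_{n,m}=h_n+o_P(1)$, where $h_n:=H_*+\kappa_n\mu_*^2$. Further,*

- *(i) under $\mathcal H_0$, $\widehat Q_{n,m}=Q_*+o_P(1)$ and $\widehat{\mathcal W}_{n,m}\Rightarrow(S_*/H_*)\chi_1^2$;*
- *(ii) under $\mathcal H_1'$, if $\liminf h_n>0$, then $h_n\widehat{\mathcal W}_{n,m}/n=(b_*C_*)^2+o_P(1)$, so that $P[\widehat{\mathcal W}_{n,m}\ge c_n]\to1$ for any $c_n=o(n/h_n)$.*

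*(b) $\widetilde H_{n,m}=E[q_t^2]+o_P(1)$. Further,*

- *(i) if $E[U_t|X_t,U_{t-1},X_{t-1},\dots]=0$ (CW's A12), then $\widetilde Q_{n,m}=Q_*+o_P(1)$ and $\widetilde{\mathcal W}_{n,m}\Rightarrow(S_*/H_*)\chi_1^2$;*
- *(ii) under $\mathcal H_1'$, $P[\widetilde{\mathcal W}_{n,m}\ge c_n]\to1$ for any $c_n=o(n)$.*

*(c) $\check Q_{n,m}=S_*/C_*^2+o_P(1)$. Further, if $S_*>0$,*

- *(i) under $\mathcal H_0$, $\check{\mathcal W}_{n,m}\Rightarrow\chi_1^2$;*
- *(ii) under $\mathcal H_1'$, $P[\check{\mathcal W}_{n,m}\ge c_n]\to1$ for any $c_n=o(n)$.*

*(d) If $\Phi$ has an intercept, then $S_*=H_*>0$, $S_*/C_*^2=Q_*$, and $\mu_*=b_*C_*$.*

With an intercept, then, all three null limits are $\chi^2_1$. Part (b) gives CW's Theorem 3(b), and part (c) gives every conclusion of their Theorem 3(a) for the centered statistic.

The condition on $h_n$ in (a)(ii) holds whenever $\kappa_n\ge0$. This covers all nonnegative weights and all weights that make $\Sigma_n$ positive semidefinite. Part (b)(ii) is stronger than CW's version. Theirs also assumes A12, which implies $\mathcal H_0$ and so cannot hold under $\mathcal H_1'$.

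The next result shows how far B6 can be weakened.

**Proposition 1.** *Given B1–B5, suppose that $\Phi$ has an intercept.*

*(i) Theorem 1(a) holds if*
$$\Sigma_n(\widehat s,\widehat q)=O_P(1)\quad\text{and}\quad\Sigma_n(\widehat s)=O_P(1).\tag{2}$$

*(ii) If $J_*\ne0$ and $\widehat H_{n,m}=h_n+o_P(1)$ for every consistent $\widehat D_n$, then (2) holds.*

*The corresponding statements hold for Theorem 1(b), with $E_n[xy']$ in place of $\Sigma_n(x,y)$.*

Thus, when $\Phi$ has an intercept and $J_*\neq0$, we obtain CW's null limits in every case where their claim about the variance estimator is true.

# 5 Three Model Exercises

We now show that the printed theorem needs each correction. The proof of Theorem 1 does not use this section.

Let $(V_t,T_t,\zeta_t,R_t)$ be IID with independent components. Here $V_t$ is uniform on $\{-1,0,1\}$, $T_t$ and $\zeta_t$ are uniform on $\{-1,1\}$, and $P[R_t>r]=r^{-5/2}$ for $r\ge1$. We take $\Theta=[-1,1]^d$ and estimate by least squares.

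In the first two examples, $X_t=V_t$, $\Psi=\cos$, and $\mathbb Q$ is uniform on $[0,\pi]$, so that $\psi_t=1-V_t^2$. Their data are IID and bounded, and they satisfy CW's conditions for Theorem 3(a) as well as B6.

**Example 1 (Rate under the alternative).** Let $Y_t=V_t^2+\zeta_t$ and $\Phi=\theta_1+\theta_2V_t$. Then $\operatorname{cov}(U_t,\psi_t)=-2/9$, so $\mathcal H_1'$ holds. The Bartlett weights $\omega_{n\ell}=1-\ell/(k_n+1)$ give $\kappa_n\sim k_n$. By Theorem 1(a) and (d), $\widehat Q_{n,m}\to\infty$ and $k_n\widehat{\mathcal W}_{n,m}/n\to1$ in probability. So CW's claim about $\widehat Q_{n,m}$ fails, and their power claim fails for $c_n=n/\sqrt{k_n}$.

This can also be checked without asymptotics. At an interior $\widehat\theta_n$ we have $E_n[\widehat s]=0$, so $\widehat{\mathcal W}_{n,m}=(\sum_t\widehat\Gamma_t)^2/(n\widehat H_{n,m})$. Set $\widehat\Gamma_t=0$ outside $1\le t\le n$. The Cauchy–Schwarz inequality gives
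$$n\widehat H_{n,m}=\frac1{k_n+1}\sum_{j=1}^{n+k_n}\Big(\sum_{t=j-k_n}^{j}\widehat\Gamma_t\Big)^2\ge\frac{k_n+1}{n+k_n}\Big(\sum_t\widehat\Gamma_t\Big)^2.$$
Hence $\widehat{\mathcal W}_{n,m}\le(n+k_n)/(k_n+1)$ in every such sample.

**Example 2 (No intercept).** Let $Y_t=\zeta_t$ and $\Phi=\theta V_t$, so that $\mathcal H_0$ and A12 hold. Here $q_t=\zeta_t\psi_t$ and $p_t=\zeta_t(\psi_t-1/3)$, giving $H_*=1/3$ and $S_*=2/9$. Both of CW's statistics therefore converge to $\frac23\chi_1^2$. The reason is that the proof of their Theorem 1(iv) omits the sampling error in $E_n[\widehat U]$.

**Example 3 (No bound on the score).** Let $Y_t=\zeta_tR_t^{1/3}$, $X_t=(V_t,T_t,1/R_t)'$, and
$$\Phi(X_t,\theta)=\theta_1+\theta_2T_t+(1-V_t^2)R_t\theta_2^3\sin\Big(\frac{\pi T_t}4+\frac1{\theta_2^2+e^{-R_t}}\Big).$$
Let $\Psi=1+\sin$, and let $\mathbb Q$ be the point mass at $(\pi/2,0,0)'$, so that $\psi_{m,t}=\psi_t=1+V_t$. The model has an intercept and is correctly specified. We show in the Appendix that A1–A13 hold. Nevertheless, for some consistent $\widehat D_n$ and admissible weights, both of CW's statistics tend to zero in probability.

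# 6 Conclusion

Once the hidden units are averaged, the WELM test is a test of one moment condition. Its limit theory follows from one linearization of the residuals and one variance bound for sample autocovariances. Near epoch dependence, absolute regularity, and differentiability in $\delta$ are not needed. In applications, the centered statistic has two advantages over $\widehat{\mathcal W}_{n,m}$: its $\chi^2_1$ limit does not require an intercept, and it diverges at rate $n$.

# A Proofs

The proof of Theorem 1 uses three classical facts. Below, $\|\cdot\|_r$ is the $L^r$ norm, and $x_t=x(Z_t)$ for a measurable function $x$. We assume B1.

**(F1)** *Ergodic theorem.* If $E\|x_t\|<\infty$, then $E_n[x]\to E[x_t]$ a.s. This includes the strong law for IID sequences.

**(F2)** *Covariance inequality* (Davydov [3]; see Hall and Heyde [7], corollary A.2). If $\xi$ is a real function of $\{Z_u:u\le t\}$ and $\eta$ is a real function of $\{Z_u:u\ge t+\tau\}$, then
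$$|\operatorname{cov}(\xi,\eta)|\le8\alpha_\tau^{1-1/\rho}\|\xi\|_{2\rho}\|\eta\|_{2\rho}.$$

Consequently, if $\|x_t\|_{2\rho}<\infty$, then $\Sigma(x)$ converges absolutely, $n\operatorname{var}(E_n[x])\to\Sigma(x)$, and $E_n[x]-E[x_t]=O_P(n^{-1/2})$.

**(F3)** *Scalar CLT* (Ibragimov [11]). If $x_t$ is real, $E[x_t]=0$, and $\|x_t\|_{2\rho}<\infty$, then $\sqrt nE_n[x]\Rightarrow N(0,\Sigma(x))$. The case $\Sigma(x)=0$ follows from Chebyshev's inequality.

We begin with two lemmas, one for the variance estimators and one for the slope.

**Lemma A1.** *Given B1 and B5, let $x_t=x(Z_t)$ satisfy $\|x_t\|_{4\rho}<\infty$. If $\widehat x$ is any random array with $|\widehat x-x|_n=O_P(n^{-1/2})$, then*
$$\Sigma_n(\widehat x)=\Sigma(x)+\kappa_nE[x_t]E[x_t]'+o_P(1)\qquad\text{and}\qquad E_n[\widehat x\widehat x']=E[x_tx_t']+o_P(1).$$

*Proof of Lemma A1:* By Cauchy–Schwarz, replacing $x$ by $\widehat x$ changes $n^{-1}\sum_{t>\ell}x_tx_{t-\ell}'$ by at most
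$$|\widehat x-x|_n\,(|\widehat x|_n+|x|_n)=O_P(n^{-1/2}),$$
a bound that does not depend on $\ell$. The case $\ell=0$ and (F1) give the second claim. Summing over lags gives $\Sigma_n(\widehat x)-\Sigma_n(x)=O_P(k_n/\sqrt n)=o_P(1)$.

Next, fix $0\le\ell\le k_n$ and let $\xi_t$ be an entry of $x_tx_{t-\ell}'$. Then $\|\xi_t\|_{2\rho}^2\le K:=\|x_t\|_{4\rho}^4$. So $|\operatorname{cov}(\xi_t,\xi_{t+j})|$ is at most $K$ for $0\le j\le\ell$. By (F2), it is at most $8K\alpha_{j-\ell}^{1-1/\rho}$ for $j>\ell$. Hence
$$\operatorname{var}\Big(n^{-1}\sum_{t>\ell}\xi_t\Big)\le\frac Kn\Big(2k_n+1+16\sum_{\tau\ge1}\alpha_\tau^{1-1/\rho}\Big).$$
Adding the standard deviations over the $2k_n+1$ lags gives $\Sigma_n(x)-E[\Sigma_n(x)]=O_P(k_n^{3/2}/\sqrt n)=o_P(1)$.

Finally,
$$E[\Sigma_n(x)]=\sum_{|\ell|\le k_n}\omega_{n,|\ell|}\Big(1-\frac{|\ell|}n\Big)\operatorname{cov}(x_t,x_{t-\ell})+\kappa_nE[x_t]E[x_t]',$$
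and the sum tends to $\Sigma(x)$ by dominated convergence. $\blacksquare$

**Lemma A2.** *Given B1–B4,*

*(i) $E[s_t]=0$, and $\widehat\sigma_n^2$, $\widehat\beta_n$, $E_n[\widehat g]$, $E_n[\psi\widehat g]$ converge in probability to $C_*$, $b_*$, $E[g_t]$, $E[\psi_tg_t]$, respectively;*

*(ii) under $\mathcal H_0$, if $\|p_t\|_{2\rho}<\infty$, then $\sqrt n\widehat\beta_n\Rightarrow N(0,S_*/C_*^2)$.*

*Proof of Lemma A2:* Let $w_t(\epsilon):=\sup\{\|g_t(\theta)-g_t\|:\theta\in\Theta,\ \|\theta-\theta_*\|\le\epsilon\}$. Since $U_t(\cdot)$ is regular, dominated convergence gives $E[w_t(\epsilon)^2]\to0$ as $\epsilon\to0$. Put $\widehat w_t:=w_t(\|\widehat\theta_n-\theta_*\|)$. For any $c,\epsilon>0$, Markov's inequality gives
$$P[\,|\widehat w|_n>c\,]\le P[\,\|\widehat\theta_n-\theta_*\|>\epsilon\,]+E[w_t(\epsilon)^2]/c^2,$$
so $|\widehat w|_n=o_P(1)$. Therefore $|\widehat g-g|_n=o_P(1)$. By the mean-value theorem,
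$$\big|\widehat U-U+g'(\widehat\theta_n-\theta_*)\big|_n\le|\widehat w|_n\,\|\widehat\theta_n-\theta_*\|=o_P(n^{-1/2}).\tag{3}$$

(i) B2(iii) gives $E_n[s]=o_P(1)$, so $E[s_t]=0$ by (F1). By (3), $|\widehat U-U|_n=o_P(1)$. Cauchy–Schwarz now lets us remove the hats, at a cost of $o_P(1)$, from the sample mean of a product of any two of $1,\psi_t,\widehat U_t,\widehat g_t$. The stated limits follow from (F1).

(ii) By (3) and Cauchy–Schwarz,
$$\sqrt nE_n[\widehat U\psi^\circ]=\sqrt nE_n[U(\psi-\nu)]-(E_n[\psi]-\nu)\sqrt nE_n[U]-E_n[\psi^\circ g]'\sqrt n(\widehat\theta_n-\theta_*)+o_P(1).$$
Under $\mathcal H_0$, $E[U_t]=E[p_t]=0$, so the second term on the right is $o_P(1)O_P(1)$. By (F1), B2(iii), and the symmetry of $D_*$, the right side equals $\sqrt nE_n[p]+o_P(1)$. This converges to $N(0,S_*)$ by (F3). The denominator of $\widehat\beta_n$ tends to $C_*$. $\blacksquare$

*Proof of Theorem 1:* We first remove $m$. Fix $n$. The strong law, applied given the data, yields $\psi_{m,t}\to\psi_t$ a.s. for each $t\le n$. The quantities $\widehat\beta_{n,m}$, $\widehat H_{n,m}$, $\widetilde H_{n,m}$, $\check H_{n,m}$ are polynomials in the $\psi_{m,t}$ with coefficients free of $m$. So there is an $m_n^0$ such that, for each $m\ge m_n^0$, they lie within $1/n$ of $\widehat\beta_n$, $\widehat H_n$, $\widetilde H_n$, $\check H_n$ with probability at least $1-1/n$.

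It suffices to prove the theorem along every sequence $m=m_n\ge m_n^0$. Along such a sequence, Lemma A2 and the limits (4) below carry over to the versions with subscript $m$.

Next, let $v_t(\theta):=(U_t(\theta)\psi_t,\ U_t(\theta),\ s_t(\theta)')'$. Its first element is $q_t(\theta)+s_t(\theta)'J_*$, so $v_t(\cdot)$ is regular by B4 and B6. The mean-value theorem gives $|\widehat v-v|_n=O_P(n^{-1/2})$. Centering does not increase $|\cdot|_n$, so we also have
$$\big|\widehat v^\circ-(v-E[v_t])\big|_n\le|\widehat v-v|_n+\|E_n[v]-E[v_t]\|=O_P(n^{-1/2}).$$
Thus Lemma A1 applies to $\widehat v$ with $x_t=v_t$, and to $\widehat v^\circ$ with $x_t=v_t-E[v_t]$.

Now $\widehat\Gamma_t(\psi)=\widehat a'\widehat v_t$ and $\widehat\Gamma_t(\psi^\circ)=\widehat r'\widehat v_t$, where
$$\widehat a:=\begin{bmatrix}1\\0\\-\widehat D_n^{-1}E_n[\psi\widehat g]\end{bmatrix},\qquad \widehat r:=\begin{bmatrix}1\\-E_n[\psi]\\-\widehat D_n^{-1}E_n[\psi^\circ\widehat g]\end{bmatrix}.$$
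By Lemma A2(i), these have probability limits $a$ and $r$ with $a'v_t=q_t$ and $r'v_t=p_t$. In particular, $\|p_t\|_{2\rho}<\infty$. Moreover, $\widehat a'E[v_t]=\mu_*$ exactly, because $E[s_t]=0$. Lemma A1 therefore yields
$$\begin{aligned}\widehat H_n&=\widehat a'\Sigma_n(\widehat v)\widehat a=H_*+\kappa_n\mu_*^2+o_P(1),\\ \widetilde H_n&=\widehat a'E_n[\widehat v\widehat v']\widehat a=E[q_t^2]+o_P(1),\\ \check H_n&=\widehat r'\Sigma_n(\widehat v^\circ)\widehat r=S_*+o_P(1).\end{aligned}\tag{4}$$
Since $\widehat\sigma_n^2\to C_*>0$ in probability, this proves the opening claims of (a), (b), and (c).

Each statistic equals $N_n:=n\widehat\beta_{n,m}^2\widehat\sigma_n^4$ divided by the corresponding $H$. By Lemma A2,
$$N_n\Rightarrow S_*\chi_1^2\ \text{ under }\mathcal H_0,\qquad N_n/n=(b_*C_*)^2+o_P(1)\ \text{ in general}.\tag{5}$$

(a) Under $\mathcal H_0$, $E[U_t]=\mu_*=0$, so $h_n=H_*$. Then (i) follows from (1), (4), and (5). If $\liminf h_n>0$, then $\widehat H_{n,m}/h_n=1+o_P(1)$, and (5) gives (ii).

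(b) The condition in (i) implies $\mathcal H_0$. It also makes $q_t=U_t(\psi_t-g_t'J_*)$ a martingale difference sequence, so $E[q_t^2]=H_*$. Then (i) follows as in (a). In general, $H_*>0$ forces $E[q_t^2]>0$, so (4) and (5) give (ii).

(c) Both claims are immediate from (4) and (5).

(d) The first element of $s_t$ is $U_t$, so $E[U_t]=0$. Hence (1) holds and $\mu_*=b_*C_*$. The first column of the Hessian in B2(ii) is $E_n[g]$, so $D_*^{-1}E[g_t]=(1,0,\dots,0)'$. Therefore
$$q_t-p_t=\nu\,(U_t-s_t'D_*^{-1}E[g_t])=0,$$
and $S_*=H_*$. $\blacksquare$

This completes the proof of the main result. The remaining arguments concern only the role of B6.

*Proof of Proposition 1:* The removal of $m$ and the proof of Theorem 1(d) do not use B6. So $p_t=q_t$, and (5) holds by B4 and Lemma A2. With $e_n:=\widehat D_n^{-1}E_n[\psi\widehat g]-J_*=o_P(1)$, we have $\widehat\Gamma_t(\psi)=\widehat q_t-e_n'\widehat s_t$. Applying Lemma A1 to $\widehat q$ gives
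$$\widehat H_n=h_n-2e_n'\Sigma_n(\widehat s,\widehat q)+e_n'\Sigma_n(\widehat s)e_n+o_P(1).\tag{6}$$
Under (2), this is the first line of (4), which proves (i).

For (ii), take any nonstochastic $j_n\to J_*\ne0$ and set
$$\widehat D_n:=D_*+(E_n[\psi\widehat g]-D_*j_n)\,j_n'/\|j_n\|^2.\tag{7}$$
This is consistent, and $e_n=j_n-J_*$ with probability tending to one. Use $j_n=J_*\pm\epsilon_nu$ in (6), and add and subtract the two results. This gives $\epsilon_nu'\Sigma_n(\widehat s,\widehat q)=o_P(1)$ and $\epsilon_n^2u'\Sigma_n(\widehat s)u=o_P(1)$ for every $u\in\mathbb R^d$ and every $\epsilon_n\to0$. Since $\Sigma_n(\widehat s)$ is symmetric, (2) follows.

The proof for $\widetilde H_n$ is the same, with $E[q_t^2]$ in place of $h_n$. $\blacksquare$

*Verification of Example 3:* Here $\theta_*=0$, $g_t=(1,T_t)'$, $D_*=I$, and $J_*=(1,0)'$. Since $V_t(1-V_t^2)=0$,
$$q_t(\theta)=(Y_t-\theta_1-\theta_2T_t)V_t.$$
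The regressors are bounded, and $\Phi$ and its first derivatives are bounded by $6R_t$. Also $E[Y_t^6]=E[R_t^2]<\infty$. Both $s_t$ and $(\psi_t,q_t)'$ have nonsingular diagonal covariance matrices. These facts give A1, A2, and A4–A13 with $\rho=3/2$.

We next check A3. The least squares criterion is continuous and dominated, and its expectation has a unique minimizer on the compact set $\Theta$. So $\widehat\theta_n\to0$ a.s. Let $\bar\theta_n$ be the OLS estimator from regressing $Y_t$ on $(1,T_t)$. The two mean squared error criteria differ by at most $7E_n[R^2]\,|\theta_2|^3$. Hence
$$\|\widehat\theta_n-\bar\theta_n\|^2=O_P(1)\,(\|\widehat\theta_n\|^3+\|\bar\theta_n\|^3).$$
Together with consistency, this gives $\|\widehat\theta_n-\bar\theta_n\|^2=O_P(n^{-3/2})$. So A3 holds, and $\sqrt n\widehat\theta_{n2}$ has a nondegenerate normal limit.

With probability tending to one, the sample contains, for each value of $T_t$, an observation with $V_t=0$ and $n^{0.39}<R_t<n$. At these two observations, $\widehat q_t=0$ and $e^{-R_t}/\widehat\theta_{n2}^4=o_P(1)$, and
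$$\widehat U_t=\zeta_tR_t^{1/3}+o_P(1),\qquad \widehat g_{t2}/R_t=-2\cos\big(\pi T_t/4+\widehat\theta_{n2}^{-2}\big)+o_P(1).$$
The two squared cosines sum to one. So, with probability tending to one, one of the two observations has $\widehat s_{t2}^{\,2}\ge R_t^{8/3}>n^{1.04}$.

Choose $\widehat D_n$ by (7), with $j_n=(1,1/\log n)'$. Then $\widehat\Gamma_t=\widehat q_t-\widehat s_{t2}/\log n$, so $\widetilde H_{n,m}\ge n^{0.04}/\log^2n$ with probability tending to one.

For $\widehat H_{n,m}$, take $k_n=\lceil\log n\rceil$ and the Bartlett weights, but with $\omega_{n0}=1+1/k_n$. The Bartlett form is nonnegative by the identity in Example 1, so $\widehat H_{n,m}\ge\widetilde H_{n,m}/k_n$.

Both variance estimators thus diverge, whereas $\sqrt n\widehat\beta_{n,m}=O_P(1)$ by Lemma A2. Both statistics therefore tend to zero in probability. $\blacksquare$
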